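\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwFor{Loop}{loop}{}{end}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\HF}{\mathcal{H}F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Complexity of Stochastic Newton-type Methods for Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

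\begin{document}
\maketitle

\begin{abstract}
We study minimization with exact gradients and an oracle that returns a Newton
differential of the gradient with probability $p$, and an arbitrary matrix
otherwise. For this model Pinta bounded the expected number of iterations needed to
reach a gradient norm $\eps$ by $O(p^{-1}\eps^{-2})$. Under his regularity
assumption we show that the optimal order is $p^{-1}+\log(1/\eps)$. We then drop
positive definiteness and allow the Newton remainder any concave modulus $\varphi$.
For an initial gap $\Delta$, the minimax complexity over all randomized methods is,
up to absolute constants,
\[
 \frac1p+\frac{\Delta}{\eps D},\qquad\text{where}\quad
 R\varphi(R)=\eps,\quad D^2\varphi(D/p)=\eps R.
\]
We also find the optimal dependence on the confidence level. One algorithm attains
these bounds, and it attains their leading terms as $\eps\to0$ without knowing
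$\varphi$, $p$ or $\Delta$. For $\varphi(s)=c+Ls$ the complexity contains a term
$(cL/p)^{1/3}\Delta\eps^{-5/3}$, caused jointly by non-smoothness and unreliability.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's Method, Stochastic Optimization,
Nonsmooth Optimization, Newton Differentiability, Oracle Complexity

\section{Introduction}
Second order information is often the least reliable input of an optimization
method. It may be subsampled, sketched or measured, and when the gradient has kinks
it exists only in a generalized sense. Pinta~\cite{Pin} proposed a model that asks
very little of it: a sampled matrix is a Newton differential with probability at
least $p=1-\delta$, and nothing is known about it otherwise. His main result,
\cite[Theorem~3.2]{Pin}, bounds the expected number of iterations of a backtracking
method by $O(p^{-1}\eps^{-2})$ and gives tail estimates at that scale. In this work
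we determine the complexity of the model.

Stochastic Newton-type methods under other noise assumptions are analyzed
in~\cite{Mil,Na,Dvu}. The theory of probabilistic models~\cite{CS,SX1,SX2} allows
arbitrary failures, also in the gradient. It recovers deterministic rates, among
them $\log(1/\eps)$ and $\eps^{-3/2}$, multiplied by a factor that grows as the
oracle becomes less reliable. Lazy methods~\cite{DCJ,Adil,Chen,Alp} reuse Hessians
that are known to be accurate. With an $L$-Lipschitz Hessian evaluated once in $m$
iterations, Chen et al.~\cite{Chen} need $O(m+m^{1/3}L^{1/2}\Delta\eps^{-3/2})$
iterations, and Wu et al.~\cite{Wu} prove that this trade-off is optimal.

We consider the problem
\[
 \min_{x\in U\subseteq\bbR^n}f(x),
\]
where $f$ and $F=\nabla f$ are evaluated exactly and $F$ need not be
differentiable. Our algorithm keeps a sampled matrix until a secant test refutes
it. It never learns whether a sample was correct, only whether it is still useful.
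The underlying step is that of Chen et al.~\cite{Chen}, which builds
on~\cite{CMO,JMP}, and the test is a relative error criterion in the style
of~\cite{MS}. Our contributions are the analysis for corrupted samples and an
arbitrary modulus, a step size rule that needs no problem constants, and a matching
lower bound for every modulus.

The remainder of this section collects two probabilistic tools. The second section
introduces the regularity assumption and studies one run of the Newton-type update.
The third contains the algorithm and the main theorem, the fourth the lower bounds,
and the fifth some applications.

\subsection{Stochastics}
Throughout, $\delta\in(0,1)$ and $p=1-\delta$. The letter $C$ denotes absolute
constants, which may change from line to line. All the randomness in our upper
bounds enters through the following variable.

\begin{lemma}[Waiting for True Samples]\label{lem:wait}
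Let $T^1,T^2,\dots\in\{0,1\}$ be adapted to a filtration $(\mathcal G_j)$, with
$\bbP(T^j=1\mid\mathcal G_{j-1})\ge p$. Put
\[
 X=\sup_{m\ge0}\Big(m-\frac3p\sum_{j=1}^mT^j\Big).
\]
Then $\bbP(X\ge2t)\le\delta^t$ for all $t\ge0$, and $\bbE(X)\le2/p$.
\end{lemma}
\begin{proof}
Since $\delta^{1/p}\le1/e$ and $\delta^{1/(2p)}\le\sqrt\delta$,
\[
 \bbE\big(\delta^{3T^j/(2p)}\mid\mathcal G_{j-1}\big)\le\delta+p\,\delta^{3/(2p)}
 \le\delta+(1-\sqrt\delta)\frac2e\sqrt\delta\le\sqrt\delta.
\]
Thus $\delta^{-(m-(3/p)\sum_{j\le m}T^j)/2}$ is a nonnegative supermartingale
starting at $1$. Ville's maximal inequality gives the tail bound, and integration
gives $\bbE(X)\le2/\ln(1/\delta)\le2/p$.
\end{proof}

For the lower bounds we use a standard property of Haar measure. Let $O$ be uniform
among the orthogonal matrices for which $O^T$ has prescribed values on a subspace.
If we observe $Ox$ for a given $x$, or $O^T$ on a given subspace, then $O$ is
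conditionally uniform among the orthogonal matrices consistent with all these data.

\section{Regularity}
A \emph{modulus} is a concave nondecreasing function
$\varphi:(0,\infty)\to(0,\infty)$. Every modulus satisfies
\begin{equation}\label{eq:concave}
 \varphi(s)\ge\varphi(s')\min\{1,s/s'\}\qquad(s,s'>0).
\end{equation}

\begin{definition}[Newton Differentiability with a Modulus]
A map $F:U\to\bbR^n$ is \emph{Newton differentiable with modulus $\varphi$} if there
are nonempty sets $\HF(x)$ of symmetric matrices such that, for all distinct
$x,y\in U$ and all $H\in\HF(x)$,
\begin{equation}\label{eq:ND}
 \|F(y)-F(x)-H(y-x)\|\le\varphi(\|y-x\|)\,\|y-x\|.
\end{equation}
\end{definition}

\begin{assumption}[Regularity]\label{ass}
The set $U$ is $\bbR^n$ or an open ball, $f\in C^1(U)$ is bounded below, and
$F=\nabla f$ is Newton differentiable with modulus $\varphi$. The starting point
satisfies $f(x^0)-\inf_Uf\le\Delta$.
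\end{assumption}

\begin{remark}\label{rem:pinta}
Assumption~2.3 of~\cite{Pin}, on a small ball $U$, is the case $\varphi\equiv c$
together with
\begin{equation}\label{eq:pinta}
 \Omega^{-1}I\preceq H\preceq\omega I\quad\text{for all }x\in U,\ H\in\HF(x),
 \qquad c\Omega<1.
\end{equation}
There $F$ is a selection of the Clarke subdifferential. It is Lipschitz
by~\eqref{eq:ND} and~\eqref{eq:pinta}, and the proof of~\cite[Lemma~2.4]{Pin} uses
both that it integrates to $f$ along segments and that $H$ is symmetric. We have
made these two requirements explicit. Under~\eqref{eq:pinta},
$\ip{F(y)-F(x)}{y-x}\ge\mu\|y-x\|^2$ with $\mu=\Omega^{-1}-c$. Hence $f$ is strongly
convex, and
\begin{equation}\label{eq:PL}
 \|F(x)\|^2\ge2\mu\big(f(x)-\inf\nolimits_Uf\big)\qquad(x\in U).
\end{equation}
\end{remark}

Inequality~\eqref{eq:ND} concerns only secants through the point where $H$ was
taken. It extends to all nearby secants.

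\begin{lemma}[Reuse of a Newton Differential]\label{lem:reuse}
Under Assumption~\ref{ass}, let $x,y,z\in U$, $H\in\HF(x)$ and $\rho>0$, with
$\|z-x\|\le\rho$ and $\|y-z\|\le\rho$. Then
\[
 \|F(y)-F(z)-H(y-z)\|\le11\varphi(\rho)\|y-z\|.
\]
\end{lemma}
\begin{proof}
We may assume $s=\|z-x\|>0$. Pick $H'\in\HF(z)$. There is an open ball
$B\subseteq U$ of radius $s/2$ containing $z$; if $U$ is a ball, shrink it towards
$z$. The points of $B$ lie within $s$ of $z$ and within $2s$ of $x$. For $a,b\in B$,
four applications of~\eqref{eq:ND} give
\[
 \|(H-H')(a-b)\|\le2s\varphi(s)+4s\varphi(2s)\le10s\varphi(s).
\]
The differences $a-b$ fill the open ball of radius $s$, so
$\|H-H'\|\le10\varphi(\rho)$. Now apply~\eqref{eq:ND} to $H'$.
\end{proof}

\begin{definition}[Steps and Sweeps]
Fix a tolerance $\eta>0$ and a horizon $r>0$, and let $\mathbb B$ be the closed ball
of radius $\eta$ about $0$. The \emph{step} from $(a,v)\in U\times\mathbb B$, with
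size $\tau>0$ and a symmetric matrix $H$, computes
\begin{equation}\label{eq:step}
 \begin{gathered}
 z=a+\tfrac\tau2v,\qquad y=a+\tfrac\tau2u,\qquad\text{where}\\
 u\in\argmin_{u'\in\mathbb B}\Big\{\ip{F(z)}{u'}+\frac\tau4\ip{u'-v}{H(u'-v)}
 +\frac r{4\tau}\|u'-v\|^2\Big\}.
 \end{gathered}
\end{equation}
It is \emph{successful} if
\begin{equation}\label{eq:test}
 \|F(y)-F(z)-H(y-z)\|\le\frac r{\tau^2}\|y-z\|,
\end{equation}
and it then leads to $a^+=a+\tau u$ and
$v^+=\proj_{\mathbb B}\big(v-\frac{2\tau}rF(y)\big)$. A \emph{sweep} from $x$ is a
sequence of successful steps that starts at $(x,0)$ and whose sizes add up to $r$.
Its \emph{average} is $\bar y=\frac1r\sum\tau y$, where the sum runs over its steps.
\end{definition}

Problem~\eqref{eq:step} is a trust region subproblem, so $H$ may be indefinite.
The sizes and the matrices may change arbitrarily within a sweep.

\begin{lemma}[Sufficient Decrease]\label{lem:decrease}
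Under Assumption~\ref{ass}, consider a sweep in $U$ from $x$ to $a$ with
$r\varphi(\eta r)\le1/4$. If $\|F(\bar y)\|\ge\eta$, then $f(a)\le f(x)-r\eta^2/4$.
\end{lemma}
\begin{proof}
For one step write $\lambda=2\tau/r$, $g=F(y)$ and $\hat g=F(z)+H(y-z)$. The first
order condition in~\eqref{eq:step} says that $u=\proj_{\mathbb B}(v-\lambda\hat g)$,
and~\eqref{eq:test} says that $\lambda\|g-\hat g\|\le\|u-v\|$. For $w\in\mathbb B$,
the two projection inequalities and the Cauchy--Schwarz inequality give
\begin{align*}
 2\lambda\ip g{v^+-w}&\le\|v-w\|^2-\|v^+-w\|^2-\|v-v^+\|^2,\\
 2\lambda\ip{\hat g}{u-v^+}&\le\|v-v^+\|^2-\|u-v^+\|^2-\|u-v\|^2,\\
 2\lambda\ip{g-\hat g}{u-v^+}&\le\|u-v\|^2+\|u-v^+\|^2.
\end{align*}
Their sum is $2\lambda\ip g{u-w}\le\|v-w\|^2-\|v^+-w\|^2$. Put
$\bar g=\frac1r\sum\tau g$. Telescoping, with $w$ minimizing $\ip{\bar g}{w}$, yields
\[
 \sum\tau\ip gu\le-r\eta\|\bar g\|+r\eta^2/4.
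\]
The step moves along the segment $y+\theta u$, $|\theta|\le\tau/2$. Apply~\eqref{eq:ND}
at $y$. The linear term integrates to zero, so the step changes $f$ by at most
$\tau\ip gu+\varphi(\eta r)\eta^2\tau^2/4$. These errors add up to at most
$r\eta^2/16$.

All the points $y$ lie on a path of length at most $\eta r$, hence within $\eta r$
of $\bar y$. Averaging~\eqref{eq:ND} at $\bar y$ cancels the linear term again and
gives $\|\bar g-F(\bar y)\|\le\eta r\varphi(\eta r)\le\eta/4$. Therefore
$f(a)-f(x)\le(-\frac34+\frac14+\frac1{16})r\eta^2$.
\end{proof}

\section{Stochastic Framework}
We now suppose that $\HF$ is available only through an oracle. Called at $a$, it
returns a symmetric matrix $\mathbb H(a)$ with
\begin{equation}\label{eq:oracle}
 \bbP\big(\mathbb H(a)\in\HF(a)\mid\text{everything before the call}\big)\ge p.
\end{equation}
A non-symmetric answer can be symmetrized first. The calls need not be independent,
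and the incorrect answers may be chosen by an adversary.

A failed test can mean that the matrix is bad or that the step is too long.
Algorithm~\ref{alg} keeps one matrix for each step size $\tau_i=2^{-i}\tau_0$ and
gives each size a budget of failures. The budget grows with the total size $s$ of
the successful steps and, slowly, with the iteration count. The largest size that
is within its budget is used.

\begin{algorithm}[ht]
\caption{Stochastic Newton-type Method with Reuse}\label{alg}
\KwData{$x^0\in U$, $\eps>0$, $\eta_0\ge\eps$, $r_0>0$, $\tau_0>0$}
$(x,\eta,r,k,s)\gets(x^0,\eta_0,r_0,0,0)$, and $N_i\gets0$, $H_i\gets0$ for all $i\ge0$\;
\Loop{}{
 $(a,v,q,\bar y)\gets(x,0,r,0)$\;
 \While{$q>0$}{
  $k\gets k+1$\;
  $i\gets$ the least $i\ge0$ with $N_i\le 12s/\tau_i+k/\big(2(i+1)(i+2)\big)$\;
  $\tau\gets\min\{\tau_i,q\}$, and compute the step~\eqref{eq:step} with $H=H_i$\;
  \eIf{\eqref{eq:test} holds}{
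   $(a,v,q,\bar y,s)\gets(a^+,\,v^+,\,q-\tau,\,\bar y+\tau y/r,\,s+\tau)$\;
  }{
   $N_i\gets N_i+1$, and sample $H_i\gets\mathbb H(a)$\;
  }
 }
 \lIf{$\|F(\bar y)\|<\eps$}{\Return{$\bar y$}}
 \leIf{$f(a)\le f(x)-r\eta^2/4$}{$r\gets2r$}{$r\gets r/2$}
 \lIf{$\|F(\bar y)\|<\eta$}{$\eta\gets\eta/2$}
 $x\gets$ a point of $\{x,a,\bar y\}$ with the least value of $f$\;
}
\end{algorithm}

\begin{remark}
An \emph{iteration} is one pass through the inner loop, and $i$ is its
\emph{level}. The level exists because only finitely many $N_i$ are nonzero. A
sample drawn at $a$ is \emph{true} if it belongs to $\HF(a)$. An iteration uses two
gradients and at most one sample. The end of a sweep uses one more gradient and two
function values.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and~\eqref{eq:oracle} hold. As in~\cite{Pin}, assume that
the points generated by Algorithm~\ref{alg} lie in $U$ almost surely. Let $K$ be the
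number of iterations before it terminates. In each of the two cases below,
\[
 \bbE(K)\le C\mathcal K\qquad\text{and}\qquad
 \bbP\big(K>C(\mathcal K+\ell^2t)\big)\le\delta^t\quad\text{for all }t\ge0.
\]
\begin{enumerate}
\item Let $\eta_0=\eps$, and let $0<D\le R$ be any numbers with $R\le\eps r_0$,
$D\le\eps\tau_0$ and
\begin{equation}\label{eq:RD}
 R\varphi(R)\le\eps,\qquad D^2\varphi(D/p)\le\eps R.
\end{equation}
Here $\ell=1+\log_2(\eps\tau_0/D)$ and
\[
 \mathcal K=\frac{\Delta+\eps^2r_0}{\eps D}+\frac{\ell^2}p.
\]
\item Let $\varphi\equiv c$, let~\eqref{eq:PL} hold for some $\mu>0$, and let
$\eta_0=\|F(x^0)\|\ge\eps$. Here $b=\max\{c,1/r_0,1/\tau_0\}$,
$\ell=1+\log_2(b\tau_0)$ and
\[
 \mathcal K=\Big(1+\frac b\mu\Big)\log_2\frac{2\eta_0}\eps+br_0+\frac{\ell^2}p.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case put $r_*=R/(4\eps)$ and $\tau_*=D/(10\eps)$. In the second put
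$r_*=\tau_*=1/(22b)$. In both, $\tau_*\le r_*\le r_0$, $\tau_*\le\tau_0$ and
\begin{equation}\label{eq:star}
 r_*\varphi(\eta_0r_*)\le\tfrac14,\qquad22\tau_*^2\varphi(\eta_0\tau_*/p)\le r_*.
\end{equation}
Let $i_*$ be the least level with $\tau_{i_*}\le\tau_*$. Then $\tau_{i_*}>\tau_*/2$
and $i_*+2\le C\ell$.

Fix a realization and an integer $1\le k\le K$, and stop the run after iteration
$k$. Let $E$ be the number of sweeps begun and $S$ the sum of their horizons. Let
$A$ be the sum of the horizons of the sweeps after which $r$ was doubled, and $J$
the number of times $\eta$ was halved. At all times $s\le S$.

\emph{The sweeps.} Let $A'$ be the sum of the horizons of the sweeps after which
$r$ was halved. The current horizon is $r=r_0+A-A'/2$, so
\begin{equation}\label{eq:S}
 S=A+A'+r\le2r_0+3A.
\end{equation}
By Lemma~\ref{lem:decrease} and~\eqref{eq:star}, a horizon $r\le r_*$ can be halved
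only when $\eta$ is halved too. Call a sweep \emph{short} if $r\le r_*/2$. The
integer $\max\{0,\lfloor\log_2(r_*/r)\rfloor\}$ starts at $0$. It increases, by one,
only when $\eta$ is halved, and it decreases when the horizon of a short sweep is
doubled. So at most $J$ short sweeps lead to a doubling, and at most $J$ lead to a
halving. Counting the other sweeps by their horizons and adding the current one,
\begin{equation}\label{eq:E}
 E\le2S/r_*+2J+1.
\end{equation}
In the first case $\eta$ is never halved, so no sweep is short. In the second case
$r_*=\tau_*$, and every step has $\tau\le r$. In both cases, a step at level $i_*$
therefore satisfies
\begin{equation}\label{eq:ratio}
 \tau^2/r\le2\tau_*^2/r_*.
\end{equation}

\emph{The samples at level $i_*$.} A successful step moves $a$ by at most
$\eta_0\tau$. Between two sweeps, $a$ jumps by at most $\eta_0$ times the horizon
just completed. The total distance travelled by $a$ is thus at most $2\eta_0s$.

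Suppose that $H_{i_*}$ is a true sample, drawn at $a'$, and that
$\|a-a'\|\le\eta_0\tau_*/(2p)$. In a step at level $i_*$, both $\|z-a'\|$ and
$\|y-z\|$ are at most $\eta_0\tau_*/p$. By~\eqref{eq:star} and~\eqref{eq:ratio},
$11\varphi(\eta_0\tau_*/p)\le r/\tau^2$, so the step is successful by
Lemma~\ref{lem:reuse}. Hence a true sample is discarded only after $a$ has
travelled more than $\eta_0\tau_*/(2p)$ during its lifetime.

Let $T^j$ indicate that the $j$th sample at level $i_*$ is true, with $T^j=1$ if it
is never drawn. Let $X$ be the variable of Lemma~\ref{lem:wait} for this sequence,
taken over the whole run. The samples at level $i_*$ have disjoint lifetimes, and
all but the latest have been discarded. At all times, then,
$\sum_{j\le N_{i_*}}T^j\le1+4ps/\tau_*$, and consequently
\[
 N_{i_*}\le X+\frac3p+\frac{12s}{\tau_{i_*}}.
\]
Level $i_*$ is therefore within its budget in every iteration whose index is at least
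$k_1=2(i_*+1)(i_*+2)(X+3/p)$.

\emph{The iterations.} At most $k_1$ iterations have a level above $i_*$. By the
budget rule, the number of unsuccessful iterations at the levels $i\le i_*$ is at most
\[
 \sum_{i\le i_*}\Big(1+\frac{12S}{\tau_i}+\frac k{2(i+1)(i+2)}\Big)
 \le i_*+1+\frac{48S}{\tau_*}+\frac k2.
\]
A successful iteration at one of these levels either has $\tau>\tau_*/2$ or ends a
sweep, so there are at most $2S/\tau_*+E$ of them. We add the three counts,
use~\eqref{eq:S} and~\eqref{eq:E}, and absorb $k/2$ on the left:
\begin{equation}\label{eq:master}
 k\le\frac{104(2r_0+3A)}{\tau_*}+4J+4(i_*+2)^2\Big(X+\frac3p\Big).
\end{equation}
It remains to bound $A$ and $J$. The value $f(x)$ never increases, and it falls by
at least $r\eta^2/4$ whenever $r$ is doubled.
\begin{enumerate}
\item Here $J=0$ and $A\le4\Delta/\eps^2$.
\item The tolerance is halved only when $\eps\le\|F(\bar y)\|<\eta$, so
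$J\le\log_2(2\eta_0/\eps)$. When $\eta$ takes a new value, $f(x)$ is at most the
value of $f$ at a point where $\|F\|\le2\eta$. By~\eqref{eq:PL},
$f(x)-\inf f\le2\eta^2/\mu$ at that moment. Each value of $\eta$ thus contributes at
most $8/\mu$ to $A$, and $A\le8(J+1)/\mu$.
\end{enumerate}
In both cases~\eqref{eq:master} gives $k\le C(\mathcal K+\ell^2X)$. Since $k\le K$
was arbitrary, $K$ obeys the same bound, and Lemma~\ref{lem:wait} completes the proof.
\end{proof}

From now on, $R$ and $D$ denote the unique solutions of
\begin{equation}\label{eq:RDeq}
 R\varphi(R)=\eps,\qquad D^2\varphi(D/p)=\eps R.
\end{equation}
Monotonicity and~\eqref{eq:concave} give $p^{1/3}R\le D\le R$. Substituting in
Theorem~\ref{thm:main}, and using Remark~\ref{rem:pinta}, we obtain the following.

\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main}, $\mathcal K$ is bounded by $C$ times the following
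quantities.
\begin{enumerate}
\item For $\eta_0=\eps$, $r_0=R/\eps$ and $\tau_0=D/\eps$, where $\ell=1$:
\[
 \frac1p+\frac\Delta{\eps D}.
\]
\item For $\eta_0=\eps\le\varphi(1)$ and $r_0=\tau_0=1/\eps$, a choice that uses none
of $\varphi$, $p$, $\Delta$:
\[
 \frac{\log_2^2(2/D)}p+\frac{\Delta+\eps}{\eps D}.
\]
\item For $\varphi\equiv c$ with~\eqref{eq:pinta}, $\eta_0=\|F(x^0)\|\ge\eps$ and
$r_0=\tau_0=\Omega$, where $\ell=1$:
\[
 \frac1p+\frac1{1-c\Omega}\log_2\frac{2\|F(x^0)\|}\eps.
\]
Larger values of $r_0$ and $\tau_0$ change only terms that are independent of $\eps$.
\end{enumerate}
\end{corollary}

\begin{remark}
The third item is the direct counterpart of~\cite[Theorem~3.2]{Pin}. It replaces
$\eps^{-2}$ by a logarithm, does not involve $\omega$, and makes the cost $1/p$ of
unreliability additive. The iterates in this case depend on $\eps$ only through the
stopping test. Solving the tail bound for $\eps$ therefore shows that the best
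residual after $k$ iterations decays geometrically, at a rate independent of $p$.
The second part of Pinta's theorem gives the rate $k^{-1/2}$.
\end{remark}

\begin{remark}
The hypothesis on the generated points is void for $U=\bbR^n$. For a ball $U$,
suppose that $\{x\in U:f(x)\le f(x^0)\}$ has distance $d>0$ from the complement of
$U$. We can then enforce the hypothesis by halving $r$, without iterating, whenever
the closed ball of radius $\eta r$ about $x$ is not contained in $U$. Such a skipped
sweep has $r>r_*$ if we require $R\le d$ in the first case and include $\eta_0/d$ in
the maximum defining $b$ in the second. The proof is unchanged.
\end{remark}

\section{Lower Bounds}
A \emph{method} starts at $x^0=0$ and chooses query points in $\bbR^n$ by an
arbitrary measurable, possibly randomized, rule. A query returns $f(x)$, $F(x)$ and
a matrix. Independently of the past, the matrix is $\nabla^2f(x)$ with probability
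$p$ and the identity otherwise. In this section $K$ is the index of the first query
with $\|F(x)\|<\eps$. An iteration of Algorithm~\ref{alg} amounts to at most five
queries, after one query at $x^0$.

\begin{theorem}\label{thm:lower}
Let $\eps,\Delta,\Omega>0$ and $G\ge2\eps$, and let $k\ge1$ be an integer. In each
case below there is a dimension in which every method admits an objective $f$ with
the stated properties.
\begin{enumerate}
\item The objective is quadratic, $\nabla^2f\succeq\Omega^{-1}I$, $\|F(0)\|=G$,
$f(0)-\inf f\le\Delta$, and $\bbP(K>k)\ge\delta^k$.
\item Let $0<c\Omega<1$ and $(1-c\Omega)(c\Omega/2)^{k-1}G\ge2\eps$. Then
$\HF\equiv\{\Omega^{-1}I\}$ is a Newton differential with modulus $c$, and
$\|F(0)\|=G$. If the oracle always returns this true matrix instead, then
$\bbP(K>k)\ge1/2$.
\item Let $\varphi$ be any modulus. Then Assumption~\ref{ass} holds with $U=\bbR^n$
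and $\HF(x)=\{\nabla^2f(x)\}$, and $\bbP\big(K>\Delta/(C\eps D)\big)\ge1/2$.
\end{enumerate}
\end{theorem}

The proof uses the flat gates of~\cite{Car}, the block chains of~\cite{Zhou}, the
positive forcing and large multiplicities of~\cite{Zha}, and the conditional
rotation argument found in~\cite{Chewi}. The quadratics are variants of the
classical tridiagonal example~\cite{Nes}. The construction in~\cite{Wu} hides
curvature from Hessian queries for a linear modulus. Ours does so with long ramps,
which keep the size of the Hessian and its rate of change under separate control.
This is what a general modulus requires. Letters from the previous section are
reused below with new meanings.

\subsection{Chains}
Identify $\bbR^n$ with $\bbR^{\nu\times d}$, equipped with the Frobenius norm. Fix a
unit vector $w\in\bbR^d$ and split the $\nu$ rows into $N$ consecutive groups,
called \emph{cells}. For $\ell\ge0$ and a subspace $W\subseteq\bbR^d$, let
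$V(\ell,W)$ consist of the matrices whose rows in the cells after the $\ell$th all
lie in $W$. For $\ell\ge N$ this is the whole space. We write $P_W$ for the
orthogonal projector onto $W$.

\begin{definition}
A family of $C^2$ functions $h$, one for each $d$, is an \emph{$(N,m)$-chain} if
there is $\kappa>0$, with $\nu,N,m,\kappa$ independent of $d$, such that the following
hold whenever $\ell<N$, $\|P_Ww\|\le\kappa$ and $z\in V(\ell,W)$:
\begin{enumerate}
\item[(a)] $\|\nabla h(z)\|\ge\eps$;
\item[(b)] $\nabla h(z)\in V(\ell+1,W)$;
\item[(c)] $\nabla^2h(z)$ acts on $V(\ell+m,W)^\perp$ as a multiple of the identity.
\end{enumerate}
\end{definition}

\begin{lemma}[Random Rotation]\label{lem:rot}
Let $h$ be an $(N,m)$-chain and $f(x)=h(Ox)$, with $O$ a uniformly random orthogonal
map. Put $\ell_0=0$. Let $\ell_t=\ell_{t-1}+m$ if the oracle returns the Hessian at
query $t$, and $\ell_t=\ell_{t-1}+1$ if it returns a fixed matrix. For $d>k\nu$,
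every method satisfies
\[
 \bbP(K>k)\ge\bbP(\ell_{k-1}<N)-\frac{k\nu}{\kappa^2(d-k\nu)}.
\]
\end{lemma}
\begin{proof}
Fix the random seed of the method and the coin flips of the oracle, with
$\ell_{k-1}<N$. Let $W_0=\{0\}$. For $t\le k$, let $x^t$ be the $t$th query if
$\|P_{W_{t-1}}w\|\le\kappa$, and let $x^t=0$ otherwise. Put $z^t=Ox^t$, and let $W_t$
be spanned by $W_{t-1}$ and the rows of $z^t$ in the cells after the $\ell_{t-1}$th.
The spaces $V_t=V(\ell_t,W_t)$ increase, and $z^t\in V(\ell_{t-1},W_t)\subseteq V_t$.
Let $\mathcal G_t$ be generated by $z^1,\dots,z^t$ and the restriction of $O^T$ to $V_t$.

If $\|P_{W_t}w\|\le\kappa$, then $\mathcal G_t$ determines the first $t$ answers.
Indeed, for $j\le t$ the value is $h(z^j)$, and the gradient $O^T\nabla h(z^j)$ is
determined by (b). If the Hessian is returned, then by (c) and symmetry
$\nabla^2h(z^j)=\lambda I+P_{V_j}BP_{V_j}$ for some known $\lambda$ and $B$, so
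$O^T\nabla^2h(z^j)O$ is determined too. Thus $x^{t+1}$ is $\mathcal G_t$-measurable.
By induction and the property of Haar measure recalled in the introduction, given
$\mathcal G_t$ the map $O$ is uniform subject to the known values of $O^T$ on $V_t$.

Take an orthogonal map of $\bbR^d$ that fixes $W_{t-1}$ pointwise, and apply it to
each row in the cells after the $\ell_{t-1}$th. This fixes $V_{t-1}$ pointwise, so it
preserves the law of $z^t$ given $\mathcal G_{t-1}$. The conditional expectation of
$P_{W_t}-P_{W_{t-1}}$ is therefore a multiple of $P_{W_{t-1}^\perp}$. Its trace is at
most $\nu$, so the multiple is at most $\nu/(d-k\nu)$. Summing over $t$ gives
$\bbE\|P_{W_k}w\|^2\le k\nu/(d-k\nu)$. On the event $\|P_{W_k}w\|\le\kappa$, property
(a) gives $K>k$. Markov's inequality finishes the proof.
\end{proof}

\subsection{The Hard Function}
Let $T\ge1$ be an integer and $\mathsf L$ the Laplacian of the path with $3T$
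vertices, so that $0\preceq\mathsf L\preceq4I$. Let $a,b\in\bbR^{3T}$ be $T^{-1/2}$
times the indicators of the first and of the last $T$ vertices. Put $\gamma=e^{-18}/3$.

\begin{lemma}\label{lem:green}
For $\kappa_1,\kappa_2\in[1/2,1]$, the matrix
$\Gamma=(\kappa_1I+\kappa_2T^2\mathsf L)^{-1}$ satisfies $\|\Gamma\|\le2$,
$\ip b{\Gamma a}\ge\gamma$ and $\ip b{\Gamma b}\ge\gamma$.
\end{lemma}
\begin{proof}
The norm bound is clear, and $y=\Gamma a\ge0$ by the maximum principle. Summing all
the equations for $y$ gives $\sum y_j\ge\sqrt T$. Summing those with index $j\ge l$,
where $l\ge2$, gives
\[
 \kappa_2T^2(y_{l-1}-y_l)=\kappa_1\sum_{j\ge l}y_j-\sum_{j\ge l}a_j.
\]
Hence $y_{l-1}\le(1+6/T)\max_{j\ge l}y_j$, and so
$e^{18}y_{3T}\ge\max_jy_j\ge1/(3\sqrt T)$. The same identity shows that $y$ is
nonincreasing from the index $T$ on. Thus $\ip by\ge\sqrt T\,y_{3T}\ge\gamma$. Finally,
$\ip a{\Gamma a}=\ip b{\Gamma b}$ by reflection, so the Cauchy--Schwarz inequality gives
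$\ip b{\Gamma b}\ge\ip b{\Gamma a}$.
\end{proof}

\begin{lemma}[A Chain with Two Scales]\label{lem:hard}
There is an absolute integer $\Lambda_0$ with the following property. For all
integers $M,T\ge1$ and $\Lambda\ge\max\{\Lambda_0,T^2\}$, put $m=1+\Lambda(T+2)$. Then
there is an $(Mm,m)$-chain $h$ for $\eps=1$ with $h(0)-\inf h\le CM\Lambda$ and
\begin{equation}\label{eq:twoscale}
 \|\nabla^2h(z)-\nabla^2h(z')\|\le
 C\big(\min\{1,\|z-z'\|\}+T^2\min\{1,\|z-z'\|/\Lambda\}\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Construction.} The variable $z$ consists of $M$ stages. Stage $j$ has one row
$\xi_j$, followed by $Y_j=(Y_{j,1},\dots,Y_{j,\Lambda})$, where each block $Y_{j,i}$
has $3T$ rows. The row $\xi_j$ is a cell. In each block the first $T$ rows form a
cell, each of the next $T$ rows is a cell, and the last $T$ rows form a cell. A stage
thus has $m$ cells. The linear functionals
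\[
 u_j=\ip{\xi_j}w,\qquad\alpha_{j,i}=a^TY_{j,i}w,\qquad\beta_{j,i}=b^TY_{j,i}w
\]
are orthonormal, and each depends on a single cell. By convention,
$\beta_{j,0}=\beta_{0,\Lambda}=1$.

Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on
$[1,\infty)$. Let $\Phi=C_0(2+\arctan)$, with $C_0$ so large that $\Phi'(t)\ge3/\gamma$
for $|t|\le6/\gamma+2$. Define the ramp $\rho$ by $\rho(0)=0$ and
\[
 \rho'(u)=\sigma(u)\Big(C_2+\int_0^u\big(1-\sigma(t-\Lambda)\big)\,dt\Big),
\]
where the absolute constant $C_2\ge1$ is chosen below. Put
\[
 Q_j=\frac{T^2}2\sum_i\tr\big(Y_{j,i}^T\mathsf LY_{j,i}\big),\quad
 s_j=1+\frac{\|Y_j\|^2}{\Lambda^2},\quad
 \Pi_j=\sum_{i=1}^\Lambda\sigma(\beta_{j,i-1})\Phi(\alpha_{j,i}).
\]
With $\theta_j=\sigma(u_j/\Lambda)$, define $h_0=\frac12\|z\|^2+g_1+g_2$, where
\[
 g_1=-\sum_j\big(\rho(u_j)+\sigma(\beta_{j-1,\Lambda})\Phi(u_j)+\theta_j\Pi_j\big),
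 \qquad g_2=\sum_j\theta_j\frac{Q_j}{s_j}.
\]

\emph{Derivatives.} For a sum of functions of mutually orthogonal variables, the
norms of the second and third derivatives are bounded by the largest corresponding
norm of a summand. Hence $0\le\Pi_j\le C\Lambda$, $\|\nabla\Pi_j\|\le C\sqrt\Lambda$,
and the second and third derivatives of $\Pi_j$ are at most $C$. The derivative of
order $l$ of $\theta_j$ is $O(\Lambda^{-l})$. Also $|\rho''|,|\rho'''|\le C$, because
$\sigma'$ is supported in $[1/2,1]$. The product rule now gives
$\|\nabla^2g_1\|,\|\nabla^3g_1\|\le C$.

The $j$th term of $g_2$ is $T^2\Lambda^2\Psi(u_j/\Lambda,Y_j/\Lambda)$. Here
$\Psi(u,Y)$ is $\sigma(u)$ times a quadratic form of norm at most $2$, evaluated at
$Y/\sqrt{1+\|Y\|^2}$. The derivatives of $\Psi$ up to order three are bounded by an
absolute constant. Thus $\|\nabla^2g_2\|\le CT^2$ and $\|\nabla^3g_2\|\le CT^2/\Lambda$.

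\emph{Gap.} For $u\le0$ we have $\rho(u)=0$. For $u\ge0$ the derivative of
$u^2/2-\rho(u)$ is at least $-C_2$, and it is nonnegative beyond $\Lambda+1+C_2$. So
$u^2/2-\rho(u)\ge-C\Lambda$. It follows that $h_0\ge-CM\Lambda$, while $h_0(0)\le0$.

\emph{Stationary points.} We claim that
\begin{equation}\label{eq:claim}
 \|\nabla h_0(z)\|<1\quad\Longrightarrow\quad\beta_{M,\Lambda}\ge1.
\end{equation}
Assume $\|\nabla h_0(z)\|<1$. Pairing $\nabla_{Y_j}h_0$ with $Y_j$ gives
\[
 \|Y_j\|^2+2\theta_jQ_j/s_j^2\le C(\theta_j\sqrt\Lambda+1)\|Y_j\|,
\]
with a constant that does not involve $\rho$. Therefore
$\|Y_j\|\le C(\theta_j\sqrt\Lambda+1)$, $s_j\le C$ and
$\theta_jQ_j\le C(\theta_j\sqrt\Lambda+1)^2$. If $\theta_j\sqrt\Lambda\ge1$, the last
bound gives $Q_j\le C\Lambda$. Otherwise $Q_j\le2T^2\|Y_j\|^2\le CT^2\le C\Lambda$. So
there is an absolute constant $C_1$, independent of $C_2$, with
\begin{equation}\label{eq:apriori}
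 \|Y_j\|^2\le C_1\Lambda,\qquad Q_j\le C_1\Lambda.
\end{equation}
We take $C_2=1+C_1\sup\sigma'$ and $\Lambda_0\ge\max\{2,4C_1\}$.

We argue by induction over the stages. Suppose $\beta_{j-1,\Lambda}\ge1$. Then
\[
 \ip{\nabla_{\xi_j}h_0}w
 =u_j+\frac{\sigma'(u_j/\Lambda)}\Lambda\Big(\frac{Q_j}{s_j}-\Pi_j\Big)
 -\rho'(u_j)-\Phi'(u_j).
\]
If $u_j\le1$, the second term vanishes and the expression is at most
$u_j-\Phi'(u_j)\le-1$. If $1\le u_j\le\Lambda$, then $\rho'(u_j)=u_j+C_2$, and the
expression is at most $-1$ by~\eqref{eq:apriori}. Hence $u_j>\Lambda$ and $\theta_j=1$.

Next we go through the blocks of stage $j$. Suppose $\beta_{j,i-1}\ge1$ and put
$y=Y_{j,i}w$. Then
\[
 (\nabla_{Y_{j,i}}h_0)w=(\kappa_1I+\kappa_2T^2\mathsf L)y-\lambda_1a-\lambda_2b,
 \qquad\kappa_1=1-\frac{2Q_j}{\Lambda^2s_j^2},\quad\kappa_2=\frac1{s_j}.
\]
Here $\lambda_1=\Phi'(\alpha_{j,i})$, and $\lambda_2\ge0$ is $\sigma'(\beta_{j,i})$ times
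a value of $\Phi$, or zero in the very last block. By~\eqref{eq:apriori},
$\kappa_1,\kappa_2\in[1/2,1]$. Lemma~\ref{lem:green} gives
\[
 \beta_{j,i}\ge\gamma(\lambda_1+\lambda_2)-2,\qquad
 |\alpha_{j,i}|\le2(\lambda_1+\lambda_2)+2.
\]
If $\beta_{j,i}<1$, then $\lambda_1+\lambda_2<3/\gamma$ and
$|\alpha_{j,i}|\le6/\gamma+2$. The choice of $\Phi$ then forces $\lambda_1\ge3/\gamma$,
a contradiction. So $\beta_{j,i}\ge1$, and~\eqref{eq:claim} follows.

\emph{Cutoff.} Put $\chi=1-\sigma(\|z\|^2/B^2)$ and $h=\frac12\|z\|^2+\chi(g_1+g_2)$.
The values $g_1(0)$, $g_2(0)$ and the first three derivatives of $g_1$, $g_2$ are
bounded by a number $G'$ that depends on $M,T,\Lambda$ but not on $d$. The derivative
of order $l$ of $\chi$ is $O(B^{-l})$ and vanishes for $\|z\|>B$. For $B\ge1$, it
follows that $\|\nabla(\chi g_i)\|\le CG'$, and that
$\nabla^l(\chi g_i)-\chi\nabla^lg_i=O(G'/B)$ for $l=2,3$.

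We can thus fix $B$, independently of $d$, so large that $\chi g_1$ and $\chi g_2$ obey
the derivative bounds above and $\|\nabla h(z)\|\ge1$ for $\|z\|\ge B/2$. The
derivative bounds give~\eqref{eq:twoscale}. Since $h=h_0$ on $\{\|z\|<B/2\}$, the
implication~\eqref{eq:claim} holds for $h$. The bound on the gap persists because
$h\ge\chi h_0$.

\emph{The chain property.} Put $\kappa=1/(4B)$, and let $\ell<Mm$, $\|P_Ww\|\le\kappa$
and $z\in V(\ell,W)$. If $\|z\|>B$, then $h=\frac12\|\cdot\|^2$ near $z$, and (a)--(c)
are clear. Otherwise, each of the functionals $u_j,\alpha_{j,i},\beta_{j,i}$ that
belongs to a cell after the $\ell$th has absolute value at most $1/4$. In particular
$\beta_{M,\Lambda}\le1/4$, which gives (a).

Every term that has a factor $\sigma$ or $\rho$ evaluated at such a functional, or at
such a $u_j/\Lambda$, vanishes near $z$. The remaining terms of $g_1+g_2$ depend on
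functionals in the first $\ell+1$ cells, and on $Q_j$ and $s_j$ for the stages that
begin within the first $\ell$ cells. Each row of $\nabla Q_j$ is a combination of the
same row of $z$ and its neighbours. Each row of $\nabla s_j$, $\nabla\chi$ and
$\nabla\frac12\|z\|^2$ is a multiple of the same row of $z$. This proves (b).

Near $z$, the function $g_1+g_2$ depends only on the first $\ell+m$ cells. A matrix in
$V(\ell+m,W)^\perp$ vanishes on these cells and is orthogonal to $z$. Since
$\nabla\chi$ is a multiple of $z$, and $\nabla^2\chi$ is a combination of $I$ and
$z\otimes z$, the product rule gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we apply Lemma~\ref{lem:rot} with $d$ large. A bound that holds on
average over $O$ holds for some $O$.
\begin{enumerate}
\item Take $k$ rows $z_1,\dots,z_k$, each of them a cell, and
\[
 h(z)=\frac\lambda2\Big(\sum_{l<k}\|z_l-2z_{l+1}\|^2+\|z_k\|^2\Big)-G\ip w{z_1}.
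\]
For large $\lambda$, independently of $d$, the Hessian and the gap are as required.
We have $\sum_l2^{1-l}\nabla_{z_l}h=\lambda2^{1-k}z_k-Gw$. If $z_k\in W$ and
$\|P_Ww\|\le1/2$, then $\|\nabla h\|\ge\frac{\sqrt3}2G\dist(w,W)\ge\frac34G\ge\eps$. The
Hessian is tridiagonal, so $h$ is a $(k,k)$-chain. Finally,
$\bbP(\ell_{k-1}<k)\ge\delta^{k-1}>\delta^k$.

\item With the same cells, take
\[
 h(z)=\frac{\|z\|^2}{2\Omega}-\frac c2\sum_{l<k}\ip{z_l}{z_{l+1}}-G\ip w{z_1}.
\]
Then $\|\nabla^2h-\Omega^{-1}I\|\le c$. The Neumann series for the minimizer $z^*$ has
nonnegative coefficients, and shows that $z_k^*=\zeta w$ with
$\zeta\ge\Omega G(c\Omega/2)^{k-1}$. If $z_k\in W$ and $\|P_Ww\|\le1/2$, then
$\|\nabla h(z)\|\ge(\Omega^{-1}-c)\|z-z^*\|\ge(\Omega^{-1}-c)\zeta/2\ge\eps$. So $h$ is a
$(k,k)$-chain. The oracle returns a fixed matrix, and hence $\ell_{k-1}=k-1$.

\item Put $T=\lfloor R/D\rfloor$ and $\Lambda=\Lambda_0\lceil1/(pT)\rceil$. Since
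$1\le R/D\le p^{-1/3}$,
\[
 \Lambda\ge T^2,\qquad\frac Dp\le R\Lambda\le\frac{4\Lambda_0D}p,\qquad
 \frac1p\le m\le\frac{8\Lambda_0}p.
\]
Take $h$ from Lemma~\ref{lem:hard} and $f(x)=\eps R'h(Ox/R')$, where $R'=C_3R$ and
$C_3\ge1$. The rescaled function is a chain for the accuracy $\eps$.
By~\eqref{eq:RDeq}, $\eps/R=\varphi(R)$ and
$\eps T^2/R\le\varphi(D/p)\le\varphi(R\Lambda)$. For $s=\|x-x'\|>0$,
inequalities~\eqref{eq:twoscale} and~\eqref{eq:concave} give
\begin{align*}
 \|\nabla^2f(x)-\nabla^2f(x')\|
 &\le\frac C{C_3}\Big(\varphi(R)\min\Big\{1,\frac sR\Big\}
 +\varphi(R\Lambda)\min\Big\{1,\frac s{R\Lambda}\Big\}\Big)\\
 &\le\frac{2C}{C_3}\varphi(s).
\end{align*}
For a large absolute $C_3$, integration gives~\eqref{eq:ND}. The gap of $f$ is at most
$C_4M\eps D/p$ for an absolute $C_4$, so we take $M=\lfloor p\Delta/(C_4\eps D)\rfloor$.

If $M\ge1$, then $N=Mm\ge\Delta/(2C_4\eps D)$. For $k=\lfloor N/(36\Lambda_0)\rfloor$ we
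have $\bbE(\ell_{k-1})\le k(1+pm)\le N/4$, so $\bbP(K>k)\ge1/2$ for large $d$. If $M=0$,
then $\Delta/(\eps D)<C_4/p$. In that case we use the first part with
$k=\lfloor1/(2p)\rfloor$, for which $\delta^k\ge1/2$; a quadratic satisfies~\eqref{eq:ND}
for every modulus. In either case a value $k=0$ is trivial, since $K\ge1$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}[Minimax Complexity]\label{cor:minimax}
Consider all objectives that satisfy Assumption~\ref{ass} with $U=\bbR^n$, in all
dimensions, and all oracles that satisfy~\eqref{eq:oracle}. Up to absolute constant
factors, the least worst-case expected number of queries is
\[
 \frac1p+\frac\Delta{\eps D}.
\]
The least number of queries that guarantees a failure probability at most
$\beta\in(0,1/2)$ is, up to absolute constant factors,
\[
 1+\frac{\log\beta}{\log\delta}+\frac\Delta{\eps D}.
\]
For $\varphi\equiv c$ with~\eqref{eq:pinta}, $\omega$ arbitrary and
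$\|F(x^0)\|=G\ge2\eps$, the least worst-case expected number is $1/p+\log(G/\eps)$, up
to factors that depend only on $c\Omega$.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:main}. For the second one, take
$t=\log\beta/\log\delta$ and note that $1/p\le1+1/\ln(1/\delta)\le1+2t$. The first part of
Theorem~\ref{thm:lower} gives the terms $1/p$ and $\log\beta/\log\delta$, the second part
gives $\log(G/\eps)$, and the third gives $\Delta/(\eps D)$.
\end{proof}

\section{Applications}
We first evaluate the complexity for some concrete moduli, and then return to the
additive noise model of~\cite{Pin}.

\subsection{Kinks and Curvature}
For $\varphi(s)=Ls^\alpha$ with $0\le\alpha\le1$, the equations~\eqref{eq:RDeq} give
$R=(\eps/L)^{1/(1+\alpha)}$ and $D=p^{\alpha/(2+\alpha)}R$. The optimal expected
complexity is therefore
\[
 \frac1p+p^{-\frac\alpha{2+\alpha}}L^{\frac1{1+\alpha}}\Delta\,
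 \eps^{-\frac{2+\alpha}{1+\alpha}}.
\]
For $\alpha=0$ this is $1/p+L\Delta/\eps^2$. The cost of unreliability is additive here
even without~\eqref{eq:pinta}. For $\alpha=1$ we recover the order of~\cite{Chen,Wu} with
$m=1/p$, although our method is not told which samples are correct.

Now let $f=f_1+f_2$. Assume that $\nabla f_1$ is $c$-Lipschitz, as for a Huber loss or a
squared hinge, and that $\nabla^2f_2$ is $L$-Lipschitz. Then $\{\nabla^2f_2(x)\}$ is a
Newton differential with modulus $\varphi(s)=c+Ls$. For this modulus,
\[
 \frac1R\asymp\frac c\eps+\sqrt{\frac L\eps},\qquad
 \frac1D\asymp\Big(\frac c{\eps R}\Big)^{1/2}+\Big(\frac L{p\eps R}\Big)^{1/3}.
\]
Corollary~\ref{cor:minimax} gives the optimal expected complexity
\[
 \frac1p+\Delta\left(\frac c{\eps^2}+\frac{(cL/p)^{1/3}}{\eps^{5/3}}
 +\frac{L^{1/2}}{p^{1/3}\eps^{3/2}}\right).
\]
The middle term in the bracket is the largest when
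$\sqrt{L\eps}\ll c\ll\sqrt{L\eps/p}$, a range that is empty for a reliable oracle. Thus
the complexity for the modulus $c+Ls$ can exceed the sum of the complexities for $c$ and
for $Ls$ by an arbitrarily large factor.

\subsection{Random Noise}
Let the oracle return $H+Z$, where $H\in\HF(x)$ and $Z$ is a fresh symmetric random
matrix with a fixed law. As in~\cite[Lemma~4.3]{Pin}, enlarging $\HF$ by the symmetric
matrices of norm at most $\beta$ gives a Newton differential with modulus
$\varphi+\beta$. Theorem~\ref{thm:main} therefore applies with this modulus and any
$p\in(0,1)$ with $p\le\bbP(\|Z\|\le\beta)$.

Algorithm~\ref{alg} uses neither $\beta$ nor $p$, so one run obeys the bound for the best
$\beta$. In the setting of~\eqref{eq:pinta}, inequality~\eqref{eq:PL} is a property of $f$
alone, and the convergence is linear for every law of $Z$.
Proposition~4.1 of~\cite{Pin} requires Gaussian noise that is small compared with
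$\Omega^{-1}-c$.

\section{Conclusions}
We have determined, up to absolute constants, the number of queries needed to find an
approximate stationary point with an unreliable Newton differential, for every concave
modulus and every confidence level. Under the assumption of~\cite{Pin}, the waiting time
for a true sample is added to a linear rate of convergence and does not multiply it.

Our lower bounds allow the dimension and $\omega$ to be arbitrarily large, and we count
oracle calls, not arithmetic operations. We do not claim that the factor
$(1-c\Omega)^{-1}$ is optimal, or that the additive term $\ell^2/p$ is necessary when the
constants are unknown. The secant test relies on exact gradients, and the complexity with
a stochastic objective is not addressed here.

\begin{thebibliography}{99}
\bibitem{Adil} D.~Adil, B.~Bullins, A.~Sidford, C.~Zhang. Balancing gradient and Hessian
queries in non-convex optimization. arXiv:2510.20786, 2025.
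\bibitem{Alp} A.~Alphonse, P.~Dvurechensky, C.~Sirotenko. Skip the Hessian, keep the
rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.
\bibitem{Car} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CS} C.~Cartis, K.~Scheinberg. Global convergence rate analysis of unconstrained
optimization methods based on probabilistic models. \emph{Math. Program.} 169, 2018.
\bibitem{Chen} L.~Chen, C.~Liu, L.~Luo, J.~Zhang. Faster Newton methods for convex and
nonconvex optimization in gradient complexity. \emph{COLT}, 2026. arXiv:2501.17488.
\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, S.~Narayanan. Query lower bounds
for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{CMO} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex
optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
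\bibitem{DCJ} N.~Doikov, E.~M.~Chayti, M.~Jaggi. Second-order optimization with lazy
Hessians. \emph{ICML}, 2023.
\bibitem{Dvu} P.~Dvurechensky, C.~Geiersbach, M.~Hinterm\"uller, F.~Sauer. A globally
convergent stochastic semismooth Newton method for strongly convex problems in Hilbert
spaces. arXiv:2611.08061, 2026.
\bibitem{JMP} R.~Jiang, A.~Mokhtari, F.~Patitucci. Improved complexity for smooth
nonconvex optimization: a two-level online learning approach with quasi-Newton methods.
\emph{STOC}, 2025.
\bibitem{Mil} A.~Milzarek, X.~Xiao, S.~Cen, Z.~Wen, M.~Ulbrich. A stochastic semismooth
Newton method for nonsmooth nonconvex optimization. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{MS} R.~D.~C.~Monteiro, B.~F.~Svaiter. An accelerated hybrid proximal
extragradient method for convex optimization and its implications to second-order
methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{Na} S.~Na, M.~Derezi\'nski, M.~W.~Mahoney. Hessian averaging in stochastic Newton
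methods achieves superlinear convergence. \emph{Math. Program.} 201, 2023.
\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{Pin} T.~Pinta. A stochastic Newton-type method for non-smooth optimization.
arXiv:2502.21078, 2025.
\bibitem{SX1} K.~Scheinberg, M.~Xie. First- and second-order stochastic adaptive
regularization with cubics: high probability iteration and sample complexity.
arXiv:2308.13161, 2023.
\bibitem{SX2} K.~Scheinberg, M.~Xie. Stochastic adaptive optimization with unreliable
inputs: a unified framework for high-probability complexity analysis.
arXiv:2511.19411, 2025.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, Z.~Lin.
Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension.
arXiv:2610.22208, 2026.
\bibitem{Zha} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, Z.~Lin.
Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex
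optimization. arXiv:2610.00245, 2026.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex
optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
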